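# A Short Proof of a Corrected Nonconvex Convergence Bound for FL-EMA

Claude

*Autonomous unpublished manuscript*

***Abstract*—FL-EMA, the training rule of the FSLog framework, follows federated averaging with an exponential moving average (EMA) over the clients. Its published convergence theorem is false as stated, so no proof of that statement exists. We give two counterexamples and a one-page proof of a corrected theorem. The correction keeps the original setting: smooth losses, independent unbiased gradient samples of bounded variance, bounded gradient dissimilarity, an objective bounded below, and $\eta\le 1/(4LE)$. It has smaller numerical constants, but the weight-discrepancy term loses its factor $\eta^2L^2E^2$, and a noise term is added. Both changes are necessary. The proof bounds client drift before taking squares, so it needs no recursion over local steps and treats the true and reweighted objectives together. If the gradients are noiseless or the step size meets one further explicit condition, the published inequality holds, with its constants, for the reweighted objective.**

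***Index Terms*—Client drift, counterexample, federated averaging, nonconvex optimization, objective inconsistency.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,\ E,\ R$ | Numbers of clients, local steps, and rounds. |
| $\eta,\ \delta$ | Step size and server EMA coefficient ($\delta_T$ in [1]). |
| $p_u,\ \gamma_u$ | Data weight and effective aggregation weight of client $u$. |
| $f,\ f_\gamma$ | True objective $\sum_u p_uf_u$ and reweighted objective $\sum_u\gamma_uf_u$. |
| $\Delta_F$ | Initial gap $F(W_0)-\inf F$. |
| $S_R(F)$ | Stationarity measure $\frac1R\sum_{r=0}^{R-1}\mathbb E\lVert\nabla F(W_r)\rVert^2$. |

## I. INTRODUCTION

Federated averaging (FedAvg) [2] trains a shared model by alternating local stochastic gradient steps with a weighted average on a server. FSLog [1], a framework for diagnosing faults from system logs, adds a sequential EMA pass after each average. This pass replaces the data weights $p$ with effective weights $\gamma$.

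Under Assumptions 1–3 below and $\eta\le1/(4LE)$, Theorem 1 of [1] asserts that

$$
S_R(f)\le\frac{4\Delta_f}{\eta ER}+4\eta L\Gamma\sigma^2+8\eta^2L^2E^2\zeta^2+8\eta^2L^2E^2G_f^2\Lambda, \tag{1}
$$

where

$$
\Gamma=\sum_u\gamma_u^2,\qquad \Lambda=\sum_u(\gamma_u-p_u)^2,\qquad G_f^2=\sup_W\sum_u\|\nabla f_u(W)\|^2 .
$$

An attempt to simplify its proof meets three obstacles.

1. *Mismatched weights:* The server follows $f_\gamma$, whereas (1) measures the gradient of $f$. A smaller step size does not reduce the difference.
2. *Noise-induced drift:* Local noise can bias every client in the same direction. Averaging over more clients does not cancel this bias.
3. *Dissimilarity under the wrong weights:* Client drift is averaged with $\gamma$, but the dissimilarity assumption uses $p$.

Each of the first two obstacles makes (1) false. **We therefore do not prove (1) as printed.** Our contributions are as follows.

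1. We prove a corrected bound under the same assumptions and over the same range of step sizes (Theorem 1). One short argument covers both $f$ and $f_\gamma$, whenever the chosen objective is bounded below.
2. We recover (1), with its constants, for $f_\gamma$ when $\sigma=0$ or $\eta L(E-1)\le3\Gamma/8$ (Corollary 1). We recover the $O(R^{-1/2})$ rate for $f$ when $\gamma=p$, or when $G_f<\infty$ and $1-\delta^N\le R^{-1/4}$ (Corollary 2).
3. We show with one-dimensional examples that both corrections are needed and that neither corrected term can be lowered in order in the worst case (Propositions 1 and 2).

*Article Organization:* Section II reviews earlier analyses. Section III states and proves the corrected bound. Section IV shows that the corrections are necessary, and Section V works through a numerical instance. Section VI concludes.

## II. RELATED WORKS

The relevant literature consists of upper bounds for FedAvg and examples that exhibit its bias. Table I compares the proof techniques.

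**TABLE I. Treatment of Client Drift**

| Work | Quantity estimated | How the estimate is closed |
|---|---|---|
| Yu et al. [3] | Squared distance to an averaged iterate | Separate consensus lemma |
| Karimireddy et al. [4], Yang et al. [5] | Squared drift | Unrolling a recursion with ratio $1+O(1/E)$ |
| Wang et al. [6] | Squared drift | Summing over steps and rearranging |
| Morishita [7, Lemma D.10] | Squared drift | Induction on the local step |
| This article | Unsquared $L^2$ norm of the gradient change | One linear inequality |

### A. Upper Bounds

*1) Matching weights:* For $\gamma=p$, nonconvex rates of order $R^{-1/2}$ are well established [3]–[5]. Recent work also covers partial participation under weaker noise and heterogeneity conditions [8]. We do not treat that broader setting.

*2) Mismatched weights:* The closest work is the FedNova analysis of Wang et al. [6]. It proves convergence for a reweighted objective, assuming a dissimilarity bound for every choice of weights. A second theorem transfers the result to the true objective, with an error that does not vanish. The general form of our corrected bound is due to that work. Step 1 of our proof is the standard descent argument, also used there.

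### B. Lower Bounds

*1) Objective inconsistency:* Wang et al. [6] illustrate the effect of mismatched weights with quadratic losses. These have $G_f=\infty$, so they do not contradict (1). Proposition 1 realizes their mechanism with bounded gradients.

*2) Iterate bias:* Woodworth et al. [9] and Glasgow et al. [10] use a jump in curvature to turn centered noise into bias, and [10] determines the sharp order of that bias. Proposition 2 adapts their idea to the measure $S_R$.

In summary, both sources of error are known. What we add is the refutation of (1) and a more direct proof of the correct bound. Its main device, bounding a running maximum by a fraction of itself, is the familiar short-time estimate from differential equations.

## III. FL-EMA FRAMEWORK

### A. Workflow of One Round

We use the optimization model analyzed in [1]. Fix weights $p_u>0$ with sum one, a coefficient $\delta\in[0,1]$, and a starting point $W_0\in\mathbb R^d$. In round $r$, client $u\in\{1,\dots,N\}$ computes

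$$
x_u^0=W_r,\qquad x_u^{e+1}=x_u^e-\eta\,g_u(x_u^e;\xi_u^e),\quad 0\le e<E .
$$

Samples are drawn independently across clients, steps, and rounds. The server then computes

$$
V_0=\sum_up_ux_u^E,\qquad V_u=\delta V_{u-1}+(1-\delta)x_u^E\quad(1\le u\le N),\qquad W_{r+1}=V_N .
$$

### B. Theoretical Convergence Analysis

**Assumption 1 (Smoothness):** Every $\nabla f_u$ is $L$-Lipschitz.

**Assumption 2 (Noise):** For all $u$ and $W$, we have $\mathbb E\,g_u(W;\xi)=\nabla f_u(W)$ and $\mathbb E\|g_u(W;\xi)-\nabla f_u(W)\|^2\le\sigma^2$.

**Assumption 3 (Dissimilarity):** For all $W$, we have $\sum_up_u\|\nabla f_u(W)-\nabla f(W)\|^2\le\zeta^2$.

The following description of the server update appears in [1]. We include its proof.

**Lemma 1 (Effective Weights):** We have $W_{r+1}=\sum_u\gamma_ux_u^E$, where

$$
\gamma_u=\delta^Np_u+(1-\delta)\delta^{N-u}\qquad(0^0=1).
$$

Moreover, $\gamma$ is a probability vector and $\Lambda\le2(1-\delta^N)^2$.

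*Proof:* The vector $V_0$ is multiplied by $\delta$ a total of $N$ times, and the term $(1-\delta)x_u^E$ a total of $N-u$ times. Every update is a convex combination, so $\gamma=\delta^Np+(1-\delta^N)q$ for some probability vector $q$. Finally, $\|q-p\|^2\le2$. ∎

**Definition 1 (Error Scales):** Put

$$
a=\eta L(E-1),\qquad s=\eta L\sqrt{E-1}\,\sigma,\qquad B=G_f\sqrt\Lambda .
$$

If $\Lambda=0$, we read $B$ and $G_f^2\Lambda$ as zero even when $G_f=\infty$.

**Theorem 1 (Corrected Convergence Bound):** Let Assumptions 1–3 hold, and let $0<\eta\le1/(4LE)$. Take either $(F,\theta)=(f,1)$ or $(F,\theta)=(f_\gamma,a)$, and suppose that $F$ is bounded below. Then, for every $R\ge1$,

$$
S_R(F)\le\frac{5\Delta_F}{2\eta ER}+\frac52\eta L\Gamma\sigma^2+4\eta^2L^2(E-1)^2\zeta^2+4\theta^2G_f^2\Lambda+4\eta^2L^2(E-1)\sigma^2 . \tag{2}
$$

*Proof:* We may assume $B<\infty$. The gradients grow at most linearly, so all iterates have finite second moments.

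Condition on the history before round $r$. Write $x=W_r$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The errors $\varepsilon_u^e=g_u(x_u^e;\xi_u^e)-\nabla f_u(x_u^e)$, ordered first by $e$ and then by $u$, are martingale differences. Hence they are centered and pairwise orthogonal in $L^2$, and each has norm at most $\sigma$.

*Step 1 (Descent):* We have $W_{r+1}=x-\eta E(h+n)$, where

$$
h=\frac1E\sum_u\sum_{e<E}\gamma_u\nabla f_u(x_u^e),\qquad n=\frac1E\sum_u\sum_{e<E}\gamma_u\varepsilon_u^e .
$$

Here $\mathbb En=0$ and $\|n\|_{L^2}^2\le\Gamma\sigma^2/E$. Use the $L$-smoothness of $F$, the inequality $\|h+n\|^2\le2\|h\|^2+2\|n\|^2$, and then $\eta LE\le\frac12$:

$$
\begin{aligned}
\mathbb EF(W_{r+1})&\le F(x)-\eta E\,\mathbb E\langle\nabla F(x),h\rangle+L\eta^2E^2\big(\|h\|_{L^2}^2+\|n\|_{L^2}^2\big)\\
&\le F(x)-\frac{\eta E}{2}\Big(\|\nabla F(x)\|^2-\|h-\nabla F(x)\|_{L^2}^2\Big)+L\eta^2E\,\Gamma\sigma^2 .
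\end{aligned}\tag{3}
$$

*Step 2 (Drift):* For $e<E$, let $D_u^e=\max_{t\le e}\|\nabla f_u(x_u^t)-\nabla f_u(x)\|_{L^2}$. Since $x_u^t-x=-\eta\sum_{k<t}(\nabla f_u(x_u^k)+\varepsilon_u^k)$, smoothness and the triangle inequality give

$$
D_u^e\le\eta L\big(e\|\nabla f_u(x)\|+eD_u^e+\sqrt e\,\sigma\big). \tag{4}
$$

As $\eta Le\le\frac14$, it follows that $D_u^e\le\frac43\eta L\big(e\|\nabla f_u(x)\|+\sqrt e\,\sigma\big)$. Over $0\le e<E$, the mean of $e$ is $(E-1)/2$, and the mean of $\sqrt e$ is at most $\sqrt{(E-1)/2}$. Therefore

$$
\|h-\nabla f_\gamma(x)\|_{L^2}\le\frac1E\sum_u\sum_{e<E}\gamma_uD_u^e\le\frac23\Big(a\sum_u\gamma_u\|\nabla f_u(x)\|+\sqrt2\,s\Big). \tag{5}
$$

*Step 3 (Change of Weights):* By Cauchy–Schwarz, $\sum_u|\gamma_u-p_u|\,\|\nabla f_u(x)\|\le B$. Thus

$$
\|\nabla f_\gamma(x)-\nabla f(x)\|\le B,\qquad \sum_u(\gamma_u-p_u)\|\nabla f_u(x)\|\le B . \tag{6}
$$

Assumption 3 says that $\sum_up_u\|\nabla f_u(x)\|^2\le\|\nabla f(x)\|^2+\zeta^2$. With $M=(\|\nabla F(x)\|^2+\zeta^2)^{1/2}$, Jensen's inequality and (6) give

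$$
\sum_u\gamma_u\|\nabla f_u(x)\|\le B+\big(\|\nabla f(x)\|^2+\zeta^2\big)^{1/2}\le2B+M .
$$

Substituting into (5) yields

$$
\|h-\nabla F(x)\|_{L^2}\le\tfrac23\big(aM+2\theta B+\sqrt2\,s\big). \tag{7}
$$

For $F=f_\gamma$ this is immediate. For $F=f$, the first part of (6) adds $B$, and $B+\frac43aB\le\frac43B$ because $a\le\frac14$.

*Step 4 (Summation):* Square (7) using Cauchy–Schwarz. Since $\frac49(1+4+2)\le\frac{16}5$ and $a^2\le\frac1{16}$,

$$
\|h-\nabla F(x)\|_{L^2}^2\le\tfrac15\|\nabla F(x)\|^2+\tfrac{16}5\big(a^2\zeta^2+\theta^2B^2+s^2\big).
$$

Inserting this into (3) gives

$$
\tfrac45\|\nabla F(W_r)\|^2\le\frac{2\big(F(W_r)-\mathbb EF(W_{r+1})\big)}{\eta E}+2\eta L\Gamma\sigma^2+\tfrac{16}5\big(a^2\zeta^2+\theta^2B^2+s^2\big).
$$

Take full expectations, average over $r<R$, and multiply by $\frac54$. The first term telescopes, and (2) follows. ∎

**Corollary 1 (Recovery of the Published Inequality):** In the setting of Theorem 1 with $F=f_\gamma$, suppose that $\sigma=0$ or $\eta L(E-1)\le3\Gamma/8$. Then

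$$
S_R(f_\gamma)\le\frac{4\Delta_{f_\gamma}}{\eta ER}+4\eta L\Gamma\sigma^2+8\eta^2L^2E^2\zeta^2+8\eta^2L^2E^2G_f^2\Lambda .
$$

If also $\gamma=p$, then (1) holds as printed.

*Proof:* The last term of (2) equals $4a\eta L\sigma^2$. Under either hypothesis, this is at most $\frac32\eta L\Gamma\sigma^2$. Also, $\theta=a\le\eta LE$. ∎

**Corollary 2 (Rates):** In the setting of Theorem 1, fix $\kappa>0$ and take $\eta=\kappa/(E\sqrt R)$ with $R\ge16\kappa^2L^2$. If $B<\infty$, then

$$
S_R(f_\gamma)=O(R^{-1/2}),\qquad S_R(f)\le O(R^{-1/2})+4G_f^2\Lambda,
$$

provided the objective in question is bounded below. In particular, $S_R(f)=O(R^{-1/2})$ if $\gamma=p$. The same rate holds if $G_f<\infty$ and $\delta$ is chosen with $1-\delta^N\le R^{-1/4}$.

*Proof:* Substitute into (2) and use $\Gamma\le1$. In the last case, Lemma 1 gives $\Lambda\le2R^{-1/2}$. ∎

**Remark 1 (Source of the Simplification):** Inequality (4) replaces the usual drift lemma. It needs no induction, geometric series, or tuned Young inequality. Because it is unsquared, the weights enter (5) only through $\sum_u\gamma_u\|\nabla f_u\|$, which changes by at most $B$ when $\gamma$ is replaced by $p$. A squared estimate would produce $\sum_u\gamma_u\|\nabla f_u\|^2$, which Assumption 3 does not directly control. This is why we need neither the dissimilarity assumption for other weights nor the separate transfer theorem of [6].

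**Remark 2 (Unbounded Gradients):** The proof uses $B$ only through (6). Since $\sum_u(\gamma_u-p_u)=0$, both left-hand sides of (6) are at most

$$
\sum_u|\gamma_u-p_u|\,\|\nabla f_u(x)-\nabla f(x)\|\le\chi\zeta,\qquad\text{where }\ \chi^2=\sum_u\frac{(\gamma_u-p_u)^2}{p_u}.
$$

Hence (2) also holds with $G_f^2\Lambda$ replaced by $\chi^2\zeta^2$, which is always finite. A chi-square error term of this kind appears in [6].

## IV. EVALUATION

For the true objective, (2) is weaker than (1) in two places. We examine them through two research questions (RQs).

1. **RQ1:** Can the discrepancy term vanish with the step size?
2. **RQ2:** Can the additional noise term be omitted?

### A. RQ1: Necessity of the Discrepancy Term

**Proposition 1:** Fix $E\ge1$ and any $N,p,\delta$ with $\gamma\ne p$. There are bounded losses on $\mathbb R$ satisfying Assumptions 1–3, with $\sigma=0$ and $G_f<\infty$, such that the run from $W_0=0$ has

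$$
S_R(f)=1\qquad\text{for all }R\ge1\text{ and all }0<\eta\le1/(4LE).
$$

For uniform $p$, the losses can be chosen with $G_f^2\Lambda=1+N\Lambda$.

*Proof:* Distinct probability vectors are linearly independent. We can therefore choose $c\in\mathbb R^N$ with $\sum_up_uc_u=1$ and $\sum_u\gamma_uc_u=0$. Let

$$
\psi(w)=\int_{-\infty}^w\min\{1,(2-|t|)_+\}\,dt,\qquad f_u=c_u\psi,
$$

and use exact gradients. Then $f=\psi$ and $\Delta_f=\frac32$. The assumptions hold with $L=\max_u|c_u|$ and $\zeta^2=\sum_up_u(c_u-1)^2$, and we have $G_f^2=\sum_uc_u^2$.

Since $\psi'=1$ on $[-1,1]$, the local iterates from $0$ are $x_u^e=-\eta ec_u\in[-\frac14,\frac14]$. Their $\gamma$-average is zero. Thus $W_r=0$ and $f'(W_r)=1$ for every $r$.

For uniform $p$, take $c_u=1-(\gamma_u-p_u)/\Lambda$. This satisfies both constraints and gives $G_f^2=N+1/\Lambda$. ∎

With $\eta=\kappa/(E\sqrt R)$, the right-hand side of (1) tends to zero while its left-hand side equals one. **Hence (1) fails for every configuration with $\gamma\ne p$.**

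For uniform $p$ and $N\ge2$, we have $0<\Lambda\to0$ as $\delta\uparrow1$. Any universal coefficient of $G_f^2\Lambda$ in (2) with $F=f$ must therefore be at least $1$. Ours is $4$.

The error in [1] occurs between its equations (28) and (30). The squared bias is bounded by $G_f^2\Lambda$ and enters the descent inequality with a coefficient of order $\eta E$. In its equation (30), that coefficient has become $2\eta^3L^2E^3$.

### B. RQ2: Necessity of the Noise Term

**Proposition 2:** Fix $E\ge2$, $L=\sigma=\delta=1$, and $0<\eta\le1/(4E)$. There are a bounded loss $\varphi$ on $\mathbb R$ with $|\varphi'|\le1$ and a gradient oracle satisfying Assumptions 1 and 2, neither depending on $N$ or $R$, with the following property. If $f_u=\varphi$, $p_u=1/N$, and $W_0=0$, then

$$
\lim_{N\to\infty}S_R(f)\ge\frac{\eta^2(E-1)}{27}\qquad\text{for every }R\ge1 .
$$

The proof is in the Appendix. In this example $\zeta=\Lambda=0$ and $\Gamma=1/N$, so the right-hand side of (1) equals $4\Delta_\varphi/(\eta ER)+4\eta/N$. Taking first $R$ and then $N$ large contradicts (1).

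Thus (1) fails even for plain FedAvg with identical clients, and the last term of (2) has the correct order. A corresponding $\sigma^2$ term is present in Lemma 2 of [1], but it is not carried into equation (30) there.

## V. CASE STUDY

We apply Proposition 1 with the hyperparameters selected in [1]: $N=5$, $\delta=0.8$, $E=10$, and $\eta=10^{-4}$. Taking uniform data weights gives

$$
\gamma=(0.147456,\ 0.167936,\ 0.193536,\ 0.225536,\ 0.265536),\qquad\Lambda\approx0.008778 .
$$

The constructed losses have $L<7$, $\zeta^2=1/(5\Lambda)<22.8$, and $G_f^2\Lambda<1.05$. The step-size condition holds because $\eta LE<0.007$.

The right-hand side of (1) is less than $6000/R+0.01$, which equals $0.61$ at $R=10^4$. The true value is $S_R(f)=1$. This is consistent with (2), whose discrepancy term is about $4.18$.

These losses are synthetic. The example concerns the convergence guarantee and has no bearing on the diagnostic accuracy measured in [1].

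## VI. CONCLUSION AND FUTURE PROSPECTS

The published FL-EMA bound fails for two independent reasons. Once both are corrected, the bound follows under the original assumptions from one descent estimate and one linear inequality for the drift. With a fixed EMA coefficient, the $O(R^{-1/2})$ rate holds for the reweighted objective, if it is bounded below, and can fail for the true objective. We have not determined the best numerical constants or treated partial participation.

## APPENDIX
## PROOF OF PROPOSITION 2

*Step 1 (Construction):* For $c\in[0,1]$, define $\varphi$ by $\varphi(0)=0$ and

$$
\varphi'(w)=\begin{cases}|w|-c,&|w|\le1,\\(1-c)(2-|w|)_+,&|w|>1.\end{cases}
$$

This derivative is $1$-Lipschitz, bounded by $1$ in absolute value, and compactly supported. In particular, $\varphi$ is bounded. The oracle returns $\varphi'(w)+\xi$, where $\xi$ is a uniform random sign.

Let $y^0=0,y^1,\dots,y^E$ be a local trajectory, and let $Z_e$ be the sum of its first $e$ signs. Then $|y^e|\le2\eta E\le\frac12$, so

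$$
y^e=-\eta\sum_{t<e}\big(|y^t|-c\big)-\eta Z_e . \tag{8}
$$

The map $c\mapsto\frac1E\sum_{e<E}\mathbb E|y^e|$ is continuous from $[0,1]$ to $[0,\frac12]$, so it has a fixed point. Fix $c$ to be such a point. By (8), $\mathbb Ey^E=0$.

*Step 2 (Lower Bound on $c$):* For $e<E$, equation (8) and the choice of $c$ give

$$
\eta\,\mathbb E|Z_e|\le\mathbb E|y^e|+2\eta Ec\le\mathbb E|y^e|+\frac c2 .
$$

We have $\mathbb EZ_e^2=e$ and $\mathbb EZ_e^4\le3e^2$. Hölder's inequality therefore gives $\mathbb E|Z_e|\ge\sqrt{e/3}\ge e/\sqrt{3(E-1)}$. Averaging over $e<E$ yields

$$
\frac{\eta\sqrt{E-1}}{2\sqrt3}\le\frac{3c}2,\qquad\text{that is,}\qquad c^2\ge\frac{\eta^2(E-1)}{27}.
$$

*Step 3 (Many Clients):* In round $r$, compare the trajectory of client $u$ with a trajectory $y_u^e$ that starts at $0$ and uses the same signs. Each local step is a $(1+\eta)$-Lipschitz map, and $(1+\eta)^E\le2$. Hence

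$$
|W_{r+1}|\le2|W_r|+\Big|\frac1N\sum_uy_u^E\Big| .
$$

The variables $y_u^E$ are independent, centered, and bounded by $1$ in absolute value. Thus $\mathbb E|W_{r+1}|\le2\,\mathbb E|W_r|+N^{-1/2}$, which gives $\mathbb E|W_r|\le(2^r-1)N^{-1/2}$.

Since $(\varphi')^2$ is Lipschitz, $\mathbb E\,\varphi'(W_r)^2\to\varphi'(0)^2=c^2$ for each fixed $r$ as $N\to\infty$. Therefore $S_R(f)\to c^2$. ∎
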